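\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Minimal fluctuations of the random width]{Minimal fluctuations of the random width of polytopes and ranges of correlated Gaussian variables}
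\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W_K$ be the width of a polytope $K\subset\R^d$ in a uniformly random direction. Kabluchko, Litvak and Zaporozhets showed that for the regular simplex the fluctuations of $W_K$ are asymptotically a sum $G_1+G_2$ of two independent Gumbel variables. We prove a matching lower bound for arbitrary polytopes: if $N\to\infty$ and $\log N=o(d)$, then
$$
\inf_K\frac{\Var W_K}{(\E W_K)^2}=\frac{\pi^2+o(1)}{48\log^2N},
$$
where $K$ runs over the polytopes with at most $N$ vertices. If, in addition, $\log^2N=O(d)$ or the variance of $4\log N\,(W_K/\E W_K-1)$ stays bounded, then this variable asymptotically dominates the centered sum $G_1+G_2$ in the convex order. It follows that among all centered Gaussian vectors of growing length, the independent standard sample asymptotically minimizes the relative variance of the range. Examples show that $\log N=o(d)$ cannot be relaxed to $\log N=O(d)$, and that $G_1+G_2$ need not be a convolution factor of the limit law of the width.
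\end{abstract}

\maketitle

\section{Problem on the random width}
\subsection{Introduction}
Let $K\subset\R^d$ be a polytope with support function $h_K(x)=\max_{t\in K}\langle x,t\rangle$. Our polytopes always have at least two vertices, but they need not be full-dimensional. The random width of $K$ is
$$
W_K=h_K(U)+h_K(-U),
$$
where the direction $U$ is uniform on $\S^{d-1}$.

How close to constant width can a polytope with $N$ vertices be? We measure this by the quantity
$$
v(N,d)=\inf\left\{\frac{\Var W_K}{(\E W_K)^2}\,:\,K\subset\R^d\text{ has at most }N\text{ vertices}\right\}.
$$

Kabluchko, Litvak and Zaporozhets~\cite[Theorem~3.7]{KLZ} found the limit law of $W_K$ for the regular simplex $S_{N-1}=\conv(e_1,\dots,e_N)\subset\R^N$. With suitable constants $u_N\sim\sqrt{2\log N}$,
\begin{equation}\label{eq:KLZ}
\sqrt{2N\log N}\left(W_{S_{N-1}}-\frac{2u_N}{\sqrt N}\right)\overset{d}{\longrightarrow}G_1+G_2.
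\end{equation}
Here and below, $G,G_1,G_2$ are independent Gumbel variables. They have distribution function $\exp(-\eee^{-x})$, variance $\pi^2/6$ and mean $\gamma$, the Euler constant. For the crosspolytope the limit found in~\cite{KLZ} is $2G_1$, whose variance is twice as large. We show that the concentration expressed by~\eqref{eq:KLZ} cannot be improved, even in the constant, as long as the number of vertices is subexponential in the dimension.

\begin{theorem}\label{thm:var}
If $N\to\infty$ and $\log N=o(d)$, then
$$
v(N,d)=\frac{\pi^2+o(1)}{48\log^2N}.
$$
For $d\geq N-1$, this value is asymptotically attained by the regular simplex with $N$ vertices.
\end{theorem}

The starting point of~\cite{KLZ} was the conjecture that the regular simplex has the largest \emph{mean} width among simplices in the unit ball. This has since been proved by Mulgund~\cite{Mulgund}. The present problem concerns the fluctuations around the mean. It is invariant under translations and dilations, and the vertices are not required to lie on a sphere.

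\subsection{Probabilistic statement}
Write $\eta$ for a standard Gaussian vector in $\R^d$. If $K=\conv(x_1,\dots,x_N)$, then $h_K(\eta)+h_K(-\eta)$ is the range of the variables $\xi_i=\langle\eta,x_i\rangle$, and every centered Gaussian vector arises in this way. Put
$$
\Lambda=G_1+G_2-2\gamma .
$$

\begin{theorem}\label{thm:range}
For each $N\geq2$, let $(\xi_1,\dots,\xi_N)$ be a centered Gaussian vector with an arbitrary covariance matrix, such that $R_N=\max_i\xi_i-\min_i\xi_i$ is not almost surely zero. Then for every convex function $\psi:\R\to\R$,
$$
\liminf_{N\to\infty}\E\,\psi\left(4\log N\left(\frac{R_N}{\E R_N}-1\right)\right)\geq\E\,\psi(\Lambda).
$$
Equality holds if the $\xi_i$ are independent standard Gaussian variables and $\psi$ has polynomial growth.
\end{theorem}

The closest earlier results concern a single Gaussian maximum and give orders of magnitude. For $N$ variables of unit variance, Ding, Eldan and Zhai~\cite[Corollary~1.9]{DEZ} proved that the variance of the maximum is at least $c/\log N$; see~\cite{Nazarov,CCK,Giessing} for related anti-concentration bounds. Scale-invariant bounds are due to De, Nadimpalli and Servedio~\cite[Proposition~69]{DNS} and to Vijaykumar~\cite{Vij}. Bounds of the latter kind, applied to the differences $\xi_i-\xi_j$, give the order $\log^{-2}N$ for the relative variance of $R_N$.

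Two things are lost in this approach. First, even a sharp bound for general maxima of $N^2$ variables cannot give our constant: the maximum of $N^2$ independent variables has relative variance $\sim\pi^2/(96\log^2N)$, which is only half of what we need. Second, $|\eta|$ contributes about $1/(2d)$ to the relative variance of $R_N$, so a Gaussian bound of order $\log^{-2}N$ says nothing about $W_K$ when $d=o(\log^2N)$. We therefore study the joint law of the maximum and the minimum, conditionally on a noisy observation of $\eta$.

\section{Higher moments and limit laws}
\subsection{Comparison with the regular simplex}
Let $K_n\subset\R^{d_n}$ be polytopes with at most $N_n$ vertices, where $N_n\to\infty$. We usually omit the index $n$, and all limits refer to $n\to\infty$. Define
$$
X_n=4\log N\left(\frac{W_K}{\E W_K}-1\right).
$$
Our main result is the following comparison in the convex order. It is proved in Section~\ref{sec:main}, after some preparation in Section~\ref{sec:cond}.

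\begin{theorem}\label{thm:main}
Suppose that $\log N=o(d)$ and that at least one of the following conditions holds:
\begin{itemize}
\item[(A)] $\sup_n\E X_n^2<\infty$;
\item[(B)] $\log^2N=O(d)$.
\end{itemize}
Then $\liminf\E\,\psi(X_n)\geq\E\,\psi(\Lambda)$ for every convex function $\psi:\R\to\R$.
\end{theorem}

Condition (B) covers all simplices, and all polytopes whose number of vertices is polynomial in $d$. For moments of order at least two, neither (A) nor (B) has to be assumed.

\begin{corollary}\label{cor:moments}
Suppose that $\log N=o(d)$. Then $\liminf\E|X_n|^p\geq\E|\Lambda|^p$ for every $p\geq2$. If $\E X_n^2\to\E\Lambda^2=\pi^2/3$, then $X_n$ converges in distribution to $\Lambda$.
\end{corollary}
\begin{proof}
If the lower limit is finite, then (A) holds along a subsequence which attains it. This gives the first claim. If $\E X_n^2\to\pi^2/3$, then $(X_n)$ is uniformly integrable. Hence any subsequential limit $X$ satisfies $\E X=0$ and $\E|X-a|\geq\E|\Lambda-a|$ for all $a\in\R$. On the other hand,
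$$
\int_\R\big(\E|X-a|-\E|\Lambda-a|\big)\,\dd a=\E X^2-\E\Lambda^2\leq0.
$$
So the continuous integrand vanishes, and $X$ has the law of $\Lambda$.
\end{proof}

To pass to Gaussian variables, take $U=\eta/|\eta|$ and put $\rho=|\eta|/\E|\eta|$. Then $\rho$ is independent of $U$. Since $(\E|\eta|)^2\geq d/2$, the Gaussian Poincar\'e inequality gives $\Var\rho\leq2/d$. The range $R=h_K(\eta)+h_K(-\eta)$ equals $|\eta|W_K$, so
\begin{equation}\label{eq:radial}
Y_n:=4\log N\left(\frac{R}{\E R}-1\right)=4\log N\,(\rho-1)+\rho X_n,
\qquad \E[Y_n\mid U]=X_n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Realize the vector with $d=N$, so that (B) holds. By~\eqref{eq:radial} and Jensen's inequality, $\E\,\psi(Y_n)\geq\E\,\psi(X_n)$, and Theorem~\ref{thm:main} applies. For the independent sample, $u_N(\max_i\xi_i-u_N)$ and $u_N(-\min_i\xi_i-u_N)$ converge jointly to $G_1$ and $G_2$ by~\cite[Theorems~1.5.3 and~1.8.3]{LLR}, and all their moments are bounded~\cite{Pickands}. This gives the equality.
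\end{proof}

For a regular simplex with $N$ vertices in $\R^d$, $d\geq N-1$, the variable $R$ is distributed as a multiple of the range of an independent sample. By~\eqref{eq:radial}, $X_n$ then converges to $\Lambda$ with all moments. Thus the regular simplex gives equality in Theorem~\ref{thm:main} for every convex $\psi$ of polynomial growth.

\subsection{Between the simplex and the crosspolytope}
Adding an independent centered variable increases a law in the convex order. One might therefore expect that every limit of $X_n$ is distributed as $G_1+G_2+Y$ with an independent $Y$. This strengthening of Theorem~\ref{thm:main} is false.

\begin{example}
Fix $c\in(0,\infty)$, let $d=n$, $N=2n$, and
$$
K_n=\conv\left\{e_i,\,-\Big(1-\frac{c}{2\log N}\Big)e_i\,:\,1\leq i\leq n\right\}.
$$
By the joint convergence of the extremes quoted above and by~\eqref{eq:radial}, $X_n$ converges in distribution to $X^{(c)}-\E X^{(c)}$, where
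$$
X^{(c)}=\max\{G_1,G_2-c\}+\max\{G_2,G_1-c\}=G_1+G_2+(|G_1-G_2|-c)_+.
$$
These laws interpolate between those of the crosspolytope ($c=0$) and the simplex ($c=\infty$).

Write $\eee^{-G_1}=\Gamma V$ and $\eee^{-G_2}=\Gamma(1-V)$, where $\Gamma$ has the Gamma distribution with shape $2$, and $V$ is uniform on $(0,1)$ and independent of $\Gamma$. Then $G_1+G_2=-2\log\Gamma+A_0$ and $X^{(c)}=-2\log\Gamma+A$ with
$$
A_0=-\log(V(1-V)),\qquad A=A_0+\Big(\Big|\log\frac V{1-V}\Big|-c\Big)_+.
$$
Suppose that $X^{(c)}$ has the law of $G_1+G_2+Y$ with an independent $Y$. The characteristic function of $\log\Gamma$ has no zeros, so $A$ has the law of $A_0+Y$. Both $A$ and $A_0$ have essential infimum $\log4$, hence $Y\geq0$. For $a$ slightly larger than $\log4$, the events $\{A\leq a\}$ and $\{A_0\leq a\}$ coincide, so $\P[A_0+Y\leq a]=\P[A_0\leq a]$. The distribution function of $A_0$ is strictly increasing on $[\log4,\infty)$, which forces $Y=0$. This contradicts $\E A>\E A_0$.
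\end{example}

\subsection{Polytopes with many vertices}
When $N>d+1$, random polytopes take the place of the regular simplex. The next result is proved in Section~\ref{sec:random}.

\begin{theorem}\label{thm:random}
If $N\to\infty$ and $(2\log N)/d\to c\in[0,\infty)$, then
$$
\limsup\, v(N,d)\log^2N\leq\frac{\pi^2}{48}\left(\frac{c}{\eee^c-1}\right)^2,
$$
where the last factor is $1$ for $c=0$.
\end{theorem}

The case $c=0$, together with Corollary~\ref{cor:moments} for $p=2$, completes the proof of Theorem~\ref{thm:var}. The case $c>0$ shows that the assumption $\log N=o(d)$ cannot be replaced by $\log N=O(d)$. We do not determine the exact constant for $c>0$. We also leave open whether Theorem~\ref{thm:main} holds for convex functions of subquadratic growth when both (A) and (B) fail.

\section{Conditional law of the support function}\label{sec:cond}
From now on, $T=2\log N$. Let $(B_t)_{0\leq t\leq1}$ be a standard Brownian motion in $\R^d$ with natural filtration $(\F_t)$, and let $\eta=B_1$. Denote by $\G$ the set of laws of $G+Y$, where $Y$ is any real random variable independent of $G$. This set is invariant under shifts. It is weakly closed, because tightness of $G+Y_m$ implies tightness of $Y_m$. For laws on $\R$ we use the metric
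$$
\dist(\mu,\mu')=\sup\Big\{\int f\,\dd\mu-\int f\,\dd\mu'\,:\,|f|\leq1,\ f\text{ is $1$-Lipschitz}\Big\},
$$
which generates weak convergence. Total variation distance means the same supremum over all measurable $f$ with $|f|\leq1$.

\begin{proposition}\label{prop:cond}
Let $h=h_{K_n}$, and assume that $h(\eta)\to1$ in probability. Let $\tau=\tau_n\in[0,1)$ satisfy $T(1-\tau)\to\infty$. Then the distance from the conditional law of $Th(\eta)$ given $\F_\tau$ to the set $\G$ tends to $0$ in probability.
\end{proposition}

The proof descends through the faces of a normal cone of $K$ and splits off one exponential variable at each step. A recursion over facets was used by Rademacher and Vempala~\cite{RV} to bound from below the variance of the squared norm of a uniform point in a polytope.

Let $C$ be a polyhedral cone, and let $\alpha(C)>0$ be its standard Gaussian measure within its linear span. Let $\nu_C$ be the normalized restriction of that Gaussian measure to $C$, and let $v_C\in C$ be the barycenter of $\nu_C$. By Jensen's inequality,
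$$
\eee^{|v_C|^2}\leq\int\eee^{\langle x,v_C\rangle}\,\nu_C(\dd x)\leq\frac{\eee^{|v_C|^2/2}}{\alpha(C)},
$$
and hence
\begin{equation}\label{eq:bary}
|v_C|^2\leq2\log(1/\alpha(C)).
\end{equation}

\begin{lemma}\label{lem:step}
Let $\beta\geq\max\{1,|v_C|^2\}$. There are probabilities $p_F\leq\alpha(F)/\alpha(C)$ with sum $1$, indexed by $F=C$ and by the facets $F$ of $C$, with the following property. If $y$ has law $\sum_Fp_F\nu_F$ and $E$ is an independent standard exponential variable, then the law of $y+Ev_C/\beta$ is within $\beta^{-1/2}$ of $\nu_C$ in total variation.
\end{lemma}
\begin{proof}
Write $v=v_C$. For a facet $F$, let $n_F$ be its inner unit normal in the span of $C$. Put
$$
p_C=1-\frac{|v|^2}{\beta},\qquad p_F=\frac{\langle v,n_F\rangle}{\sqrt{2\pi}\,\beta}\cdot\frac{\alpha(F)}{\alpha(C)}\quad(F\neq C).
$$
Since $v\in C$ and $|v|\leq\sqrt\beta\leq\beta$, we have $0\leq p_F\leq\alpha(F)/\alpha(C)$ in all cases. For a smooth bounded function $g$ with bounded gradient, the divergence theorem gives
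$$
\int\Big(g-\frac{\langle v,\nabla g\rangle}{\beta}\Big)\dd\nu_C
=\sum_Fp_F\int g\,\dd\nu_F+\frac1\beta\int g(x)\big(|v|^2-\langle x,v\rangle\big)\,\nu_C(\dd x).
$$
Taking $g=1$ shows that $\sum_Fp_F=1$.

Now let $f$ be smooth and compactly supported with $|f|\leq1$, and take $g(x)=\E f(x+Ev/\beta)$. Integration by parts in $E$ gives $g-\langle v,\nabla g\rangle/\beta=f$. So the left-hand side above is $\int f\,\dd\nu_C$, while the sum equals $\E f(y+Ev/\beta)$. Under $\nu_C$, the function $\langle x,v\rangle$ has mean $|v|^2$. Its variance is at most $|v|^2$, since restricting a Gaussian measure to a convex set does not increase the variance of a linear function~\cite{BL}. Thus the last term is at most $|v|/\beta\leq\beta^{-1/2}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
Fix an integer $k\geq1$ and put $\beta_j=2j\log(N\log N)$, so that $\beta_j\sim jT$.

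\emph{Step 1: a chain of cones.} The normal cones at the vertices of $K$ are $d$-dimensional and tile $\R^d$. Choose one of them, $C_1$, with probability $\alpha(C_1)$. For $j=1,\dots,k$ continue as follows. If $\alpha(C_j)\geq\eee^{-\beta_j/2}$, put $V_j=v_{C_j}$ and choose $C_{j+1}$ with the probabilities of Lemma~\ref{lem:step} for $C=C_j$ and $\beta=\beta_j$. This is possible by~\eqref{eq:bary}. Otherwise call the step exceptional, and put $V_j=0$ and $C_{j+1}=C_j$.

Each normal cone is defined by at most $N-1$ inequalities, so each of its faces has at most $N-1$ facets. Hence there are at most $N^j$ possible paths $(C_1,\dots,C_j)$. By the bound on $p_F$, such a path has probability at most $\alpha(C_j)$. Therefore step $j$ is exceptional with probability at most $N^j\eee^{-\beta_j/2}=(\log N)^{-j}\to0$.

Given the whole path, sample $y_{k+1}$ from $\nu_{C_{k+1}}$. Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of the path and of $y_{k+1}$, and put
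$$
y_j=y_{j+1}+E_jV_j/\beta_j,\qquad j=k,\dots,1.
$$
By Lemma~\ref{lem:step} and backward induction, the conditional law of $y_j$ given $C_1,\dots,C_j$ is within $k\beta_1^{-1/2}=o(1)$ of $\nu_{C_j}$ in total variation. In particular, the law of $y_1$ is within $o(1)$ of that of $\eta$. All the points $y_j$ and $V_j$ lie in $C_1$, where $h$ is linear, so
\begin{equation}\label{eq:linear}
h(y_j)=h(y_{j+1})+E_jh(V_j)/\beta_j.
\end{equation}

\emph{Step 2: the increments.} We claim that $h(y_j)\to1$ and $h(V_j)\to1$ in probability for all $j\leq k$. For $h(y_1)$ this follows from the assumption. Suppose it holds for $h(y_j)$, and fix $\eps>0$. With probability tending to $1$, step $j$ is not exceptional and $\nu_{C_j}\{|h-1|\leq\eps\}\geq1/2$. The law of $h$ under $\nu_{C_j}$ is then log-concave, possibly a point mass, with mean $h(V_j)$. A log-concave density with standard deviation $s$ is bounded by $1/s$; see~\cite[Lemma~5.5]{LV}. Hence $s\leq4\eps$, and Chebyshev's inequality yields $|h(V_j)-1|\leq\eps+\sqrt2\,s\leq7\eps$. So $h(V_j)\to1$ in probability, and the same follows for $h(y_{j+1})$ by~\eqref{eq:linear}. This proves the claim.

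Summing~\eqref{eq:linear} and using $|V_j|\leq\sqrt{\beta_j}$, we obtain
\begin{equation}\label{eq:coupling}
Th(y_1)=Th(y_{k+1})+\sum_{j=1}^k\frac{E_j}j+o_P(1),\qquad|y_1-y_{k+1}|=O_P(T^{-1/2}).
\end{equation}
By R\'enyi's representation~\cite{Renyi}, the sum in~\eqref{eq:coupling} is distributed as the maximum of $k$ independent exponential variables. Consequently, $G=\gamma+\sum_{j\geq1}(E_j-1)/j$ is a Gumbel variable. It is independent of $y_{k+1}$, and for a suitable constant $c_k$ the sum in~\eqref{eq:coupling} differs from $G+c_k$ by at most $k^{-1/2}$ in $L^2$.

\emph{Step 3: conditioning.} Let $\eta'$ be a standard Gaussian vector independent of everything else, and put $A_j=\tau y_j+\sqrt{\tau(1-\tau)}\,\eta'$. By the Brownian bridge decomposition, the law of $(A_1,y_1)$ is within $o(1)$ of that of $(B_\tau,\eta)$ in total variation. Given all variables except $\eta'$, the total variation distance between the laws of $A_1$ and $A_{k+1}$ is at most $|y_1-y_{k+1}|/\sqrt{1-\tau}=o_P(1)$. In particular, the laws of $A_{k+1}$ and $B_\tau$ are within $o(1)$ of each other.

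Let $\kappa_b\in\G$ be the conditional law of $Th(y_{k+1})+c_k+G$ given $A_{k+1}=b$. Let $f(b,z)$ be measurable, bounded by $1$ and $1$-Lipschitz in $z$. Uniformly in such $f$,
\begin{align*}
\E f(B_\tau,Th(\eta))&=\E f(A_{k+1},Th(y_1))+o(1)\\
&\leq\E f(A_{k+1},Th(y_{k+1})+c_k+G)+k^{-1/2}+o(1)\\
&=\E\int f(B_\tau,z)\,\kappa_{B_\tau}(\dd z)+k^{-1/2}+o(1).
\end{align*}
The supremum defining $\dist$ can be taken over a countable family, so a nearly optimal $f(b,\cdot)$ can be chosen measurably in $b$. Hence the expected distance from the conditional law of $Th(\eta)$ given $B_\tau$ to $\G$ is at most $k^{-1/2}+o(1)$. By the Markov property, conditioning on $\F_\tau$ gives the same law. Since $k$ was arbitrary, the proposition follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We look for a time $\tau$ such that, given $\F_\tau$, the norm $|\eta|$ is essentially constant, Proposition~\ref{prop:cond} applies, and $h_K(\eta)$ and $h_K(-\eta)$ are almost positively dependent.

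\subsection{A correlation inequality}
Nakamura and Tsuji extended Royen's Gaussian correlation inequality~\cite{Royen} as follows; see~\cite[Theorem~2.4 and Lemma~2.6]{NT}, applied as in Section~2.2 of that paper with identity covariance matrices. If $f_1,f_2:\R^d\to[0,\infty)$ are log-concave, $0<\E f_i(\eta)<\infty$ and $\E[\eta f_i(\eta)]=0$ for $i=1,2$, then
\begin{equation}\label{eq:NT}
\E[f_1(\eta)f_2(\eta)]\geq\E f_1(\eta)\,\E f_2(\eta).
\end{equation}
We need a version for sets that are only nearly centered. As in~\cite{Mulgund}, the centering is restored by an exponential tilt.

\begin{lemma}\label{lem:NT}
For every $\eps\in(0,1)$ there is $\delta>0$, not depending on $d$, such that any closed convex sets $L_1,L_2\subset\R^d$ with $|\E[\eta\ind_{L_i}(\eta)]|\leq\delta$ satisfy
$$
\P[\eta\in L_1\cap L_2]\geq\P[\eta\in L_1]\,\P[\eta\in L_2]-\eps.
$$
\end{lemma}
\begin{proof}
We may assume that $\P[\eta\in L_i]\geq\eps$ for $i=1,2$. Put $\Phi_i(z)=\E[\eee^{\langle z,\eta\rangle}\ind_{L_i}(\eta)]$. We have $\eee^x\geq1+x+\min\{x^2,1\}/3$ for all $x\in\R$, and $\P[|\langle z,\eta\rangle|<\eps|z|/2]\leq\eps/2$. Hence
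$$
\Phi_i(z)\geq\Phi_i(0)-\delta|z|+\eps^3|z|^2/24,\qquad|z|\leq1.
$$
Let $\delta$ be so small that $r=25\delta/\eps^3\leq1$. Then $\Phi_i>\Phi_i(0)$ on the sphere $|z|=r$, so $\Phi_i$ has a critical point $z_i$ with $|z_i|<r$. Therefore~\eqref{eq:NT} applies to $f_i(x)=\eee^{\langle z_i,x\rangle}\ind_{L_i}(x)$. Since $\E(f_i(\eta)-\ind_{L_i}(\eta))^2\leq\eee^{2r^2}-1$, it remains to take $\delta$ small enough.
\end{proof}

\subsection{Reduction}
Up to an affine function, every convex $\psi$ is an integral, with respect to a nonnegative measure, of the functions $(x-a)_+$ with $a\geq0$ and $(a-x)_+$ with $a<0$. Since $\E X_n=\E\Lambda=0$, by Fatou's lemma it suffices to prove that for every $a\in\R$,
\begin{equation}\label{eq:goal}
\liminf\E(X_n-a)_+\geq\E(\Lambda-a)_+.
\end{equation}
Because the means vanish, \eqref{eq:goal} is equivalent to the same statement for $(a-x)_+$. Fix $a$ and pass to a subsequence attaining the lower limit. We may assume that this limit is finite, and then $\sup_n\E|X_n|<\infty$.

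Put $h_1(x)=h_K(x)$ and $h_2(x)=h_K(-x)$. Rescale $K$ so that $\E h_1(\eta)=\E h_2(\eta)=1$. Translations of $K$ affect neither this normalization nor $X_n$. Now~\eqref{eq:radial} reads
\begin{equation}\label{eq:Y}
Y_n=T(h_1(\eta)+h_2(\eta)-2)=2T(\rho-1)+\rho X_n.
\end{equation}
Define $\sigma\in[0,1)$ by $1-\sigma=\min\{1,d^{1/2}T^{-3/2}\}$. The assumption $T=o(d)$ gives
\begin{equation}\label{eq:sigma}
T(1-\sigma)\to\infty,\qquad T^2(1-\sigma)/d\to0.
\end{equation}
Let
$$
Z_i=T\big(h_i(\eta)-\E[h_i(\eta)\mid\F_\sigma]\big),\quad i=1,2,\qquad D_n=\E[X_n\mid\F_\sigma].
$$
By the Gaussian Poincar\'e inequality, $\Var(\rho\mid\F_\sigma)\leq2(1-\sigma)/d=o(T^{-2})$. Moreover, $\E|\rho X_n-X_n|=\E|\rho-1|\,\E|X_n|\to0$. Subtracting from~\eqref{eq:Y} its conditional expectation, we get
\begin{equation}\label{eq:decomp}
\E|X_n-Z_1-Z_2-D_n|\to0.
\end{equation}
Under (A), the same argument gives convergence in $L^2$.

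\subsection{Tightness}
Large fluctuations of $Z_1$ and $Z_2$ can cancel in their sum, as happens when $K$ is far from the origin. The next lemma removes this cancellation by a translation.

\begin{lemma}\label{lem:tight}
The polytopes can be translated so that $h_i(\eta)\to1$ in probability and $\sup_n\E|Z_i|<\infty$ for $i=1,2$.
\end{lemma}
\begin{proof}
Suppose first that (A) holds. We use a conditional form of Hu's covariance inequality for convex functions~\cite{Hu}. Translate $K$ so that its Steiner point $\E\nabla h_1(\eta)$ is the origin. Then $\E\nabla h_2(\eta)=0$ as well. For $t<1$, the functions $g_i(t,x)=\E h_i(x+\sqrt{1-t}\,\eta)$ are smooth, and they are convex and Lipschitz in $x$. Both $g_i(t,B_t)$ and $\nabla g_i(t,B_t)$ are martingales, and the latter starts at $0$. Applying the It\^o isometry twice, we obtain
$$
\E[Z_1Z_2]=T^2\int_\sigma^1\int_0^t\E\tr\big(\nabla^2g_1(s,B_s)\,\nabla^2g_2(s,B_s)\big)\,\dd s\,\dd t\geq0,
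$$
because both Hessians are positive semidefinite. Therefore $\E Z_1^2+\E Z_2^2\leq\E(Z_1+Z_2)^2$, which is bounded by the $L^2$ version of~\eqref{eq:decomp}. The same computation with $0$ in place of $\sigma$, together with~\eqref{eq:Y}, gives $\Var h_i(\eta)\leq T^{-2}\E Y_n^2\to0$.

Suppose now that (B) holds. By~\eqref{eq:Y}, the sequence $(Y_n)$ is bounded in $L^1$. Hence there is a constant $L>0$ such that the distribution function $F_n$ of $Y_n$ satisfies $F_n(-L)\leq1/4$ and $F_n(L)\geq3/4$. Since $Y_n$ is a convex function of $\eta$, the function $F_n$ is log-concave by Pr\'ekopa's theorem~\cite{Prekopa}. Thus $F_n(-x)\leq3^{-(x-L)/(2L)}$ for $x\geq L$, and $\sup_n\E\,\eee^{-\theta Y_n}<\infty$ for $\theta=1/(4L)$.

The smooth function $z\mapsto\E\exp\{\theta T(\langle z,\eta\rangle-h_K(\eta))\}$ tends to infinity as $|z|\to\infty$, so it attains its minimum at some point $z_0$. Replace $K$ by $K-z_0$. Then the log-concave function $f_1=\exp\{-\theta T(h_1-1)\}$ satisfies $\E[\eta f_1(\eta)]=0$, and so does $f_2(x)=f_1(-x)$. By~\eqref{eq:NT},
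$$
\big(\E\,\eee^{-\theta T(h_1(\eta)-1)}\big)^2\leq\E\,\eee^{-\theta Y_n}.
$$
It follows that the negative parts of $T(h_i(\eta)-1)$ are bounded in $L^1$. These variables have mean zero, so they are themselves bounded in $L^1$. This implies both claims.
\end{proof}

\subsection{Choice of the conditioning time}
Translate $K$ as in Lemma~\ref{lem:tight}. For $t\in[\sigma,1)$, the vector $\zeta_t=(B_1-B_t)/\sqrt{1-t}$ is standard Gaussian and independent of $\F_t$. Given $\F_t$, the event $\{Z_i\leq s\}$ means that $\zeta_t$ belongs to a closed convex set. Put
$$
b_{i,s}(t)=\E\big[\zeta_t\ind_{\{Z_i\leq s\}}\mid\F_t\big].
$$
As in the work of Eldan~\cite{Eldan}, this vector drives the martingale $M_t=\P[Z_i\leq s\mid\F_t]$. Indeed, differentiating the heat kernel and using It\^o's formula, we get $\dd M_t=(1-t)^{-1/2}\langle b_{i,s}(t),\dd B_t\rangle$ on $[\sigma,1)$. Since $0\leq M_t\leq1$,
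\begin{equation}\label{eq:energy}
\int_\sigma^1\E|b_{i,s}(t)|^2\,\frac{\dd t}{1-t}\leq1.
\end{equation}
Define $\sigma'$ by $1-\sigma'=\sqrt{(1-\sigma)/T}$. By~\eqref{eq:sigma}, $\sigma'>\sigma$ for large $n$, and
$$
T(1-\sigma')\to\infty,\qquad\ell_n:=\int_\sigma^{\sigma'}\frac{\dd t}{1-t}=\frac12\log(T(1-\sigma))\to\infty.
$$
Fix positive weights $c_{i,s}$ with sum $1$, indexed by $i\in\{1,2\}$ and $s\in\mathbb Q$. By~\eqref{eq:energy}, there is a deterministic $\tau=\tau_n\in[\sigma,\sigma']$ such that $\sum_{i,s}c_{i,s}\E|b_{i,s}(\tau)|^2\leq1/\ell_n$. Thus $b_{i,s}(\tau)\to0$ in probability for each $i$ and each rational $s$.

Let $\mu_n$ be the conditional law of $(Z_1,Z_2)$ given $\F_\tau$. For a law $\mu$ on $\R^2$, write
$$
Q_{s,s'}(\mu)=\mu\{z_1\leq s,\,z_2\leq s'\}-\mu\{z_1\leq s\}\,\mu\{z_2\leq s'\}.
$$
The random measures $\mu_n$ have the following two properties.
\begin{itemize}
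\item[(i)] For all rational $s,s'$, the negative part of $Q_{s,s'}(\mu_n)$ tends to $0$ in probability. This is Lemma~\ref{lem:NT} applied to $\zeta_\tau$.
\item[(ii)] The distance from each marginal of $\mu_n$ to $\G$ tends to $0$ in probability. This is Proposition~\ref{prop:cond} applied to $K$ and $-K$, since $T(1-\tau)\to\infty$ and $Z_i-Th_i(\eta)$ is $\F_\tau$-measurable.
\end{itemize}

\subsection{Passing to the limit}
The variables $Z_1,Z_2,D_n$ are bounded in $L^1$. Hence the pairs $(\mu_n,D_n)$ are tight, where the space of laws on $\R^2$ carries the weak topology. Along a subsequence, they converge in distribution to a pair $(\mu,D)$. By (ii), both marginals of $\mu$ belong to $\G$ almost surely. In particular they have no atoms, so each $Q_{s,s'}$ is almost surely continuous at $\mu$. By (i), almost surely $Q_{s,s'}(\mu)\geq0$ for all rational $s,s'$, and then for all real $s,s'$. In Lehmann's terminology~\cite{Lehmann}, $\mu$ is positively quadrant dependent.

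Given $(\mu,D)$, let $(z_1,z_2)$ have law $\mu$. By~\eqref{eq:decomp}, $X_n$ converges in distribution to $X=z_1+z_2+D$. All three summands are integrable by Fatou's lemma. Condition on $(\mu,D)$ and use the identity
$$
(X-a)_+=\int_\R\ind_{\{z_1>s\}}\ind_{\{z_2>a-D-s\}}\,\dd s.
$$
The conditional covariance of the two indicators is $Q_{s,a-D-s}(\mu)\geq0$. So the conditional expectation of $(X-a)_+$ does not increase when $\mu$ is replaced by the product of its marginals. After this replacement, $X$ is distributed as $\Lambda$ plus an independent variable with mean $\E[X\mid\mu,D]$. Apply Jensen's inequality to the convex function $x\mapsto\E(\Lambda+x-a)_+$, first conditionally and then with respect to $(\mu,D)$. This yields
\begin{equation}\label{eq:final}
\E(X-a)_+\geq\E(\Lambda+\E X-a)_+.
\end{equation}

We have not assumed uniform integrability, so $\E X$ may be nonzero. If $\E X\geq0$, then~\eqref{eq:goal} follows from~\eqref{eq:final} and Fatou's lemma. If $\E X<0$, subtract $\E X-a$ from both sides of~\eqref{eq:final} to obtain
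$$
\liminf\E(a-X_n)_+\geq\E(a-X)_+\geq\E(a-\Lambda-\E X)_+\geq\E(a-\Lambda)_+.
$$
This is again equivalent to~\eqref{eq:goal}, and the theorem is proved.\hfill$\Box$

\begin{remark}
If $K=-K$, then no translation is needed in Lemma~\ref{lem:tight}, and $z_1=z_2$. Given $(\mu,D)$, the variable $X$ is then distributed as $2G$ plus an independent variable. So for centrally symmetric polytopes Theorem~\ref{thm:main} holds with $\Lambda$ replaced by $2(G-\gamma)$, the limit law for the crosspolytope. In particular, when $\log N=o(d)$, their relative variance is at least $(2-o(1))\,v(N,d)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:random}}\label{sec:random}
Along a subsequence with $d\geq N$ we have $c=0$, and the regular simplex gives the bound. So assume that $d<N$. Let $K$ be the convex hull of $N$ independent uniform points on $\S^{d-1}$, independent of $U$. With respect to the joint law of $K$ and $U$, the width $W_K$ is the range of $N$ independent copies of the first coordinate $U_1$ of $U$. Let $M$ be their maximum. The maximum and the minimum are increasing functions of independent variables, so their covariance is nonnegative by Harris's inequality. By symmetry,
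\begin{equation}\label{eq:harris}
\E(W_K-2\E M)^2\leq2\Var M.
\end{equation}

The density of $U_1$ is $c_d(1-s^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/(2\pi)}$. Put $p(s)=\P[U_1>s]$ and $\lambda(s)=-p'(s)/p(s)$. For $0<s<1$, integration by parts gives
$$
\int_s^1(1-t^2)^{\frac{d-3}2}\,\dd t=\frac{(1-s^2)^{\frac{d-1}2}}{(d-1)s}-\int_s^1\frac{(1-t^2)^{\frac{d-1}2}}{(d-1)t^2}\,\dd t,
$$
and therefore
\begin{equation}\label{eq:hazard}
\frac{(d-1)s}{1-s^2}\leq\lambda(s)\leq\frac{(d-1)s}{1-s^2}\left(1+\frac1{(d-1)s^2}\right).
\end{equation}
Define $s_n$ by $p(s_n)=1/N$, and let $\lambda_n=\lambda(s_n)$. Since $\sqrt d\,U_1$ is asymptotically normal, $s_n\sqrt d\to\infty$. Taking logarithms in $p=-p'/\lambda$ and using~\eqref{eq:hazard}, we find that $-d\log(1-s_n^2)\sim2\log N$. Consequently,
\begin{equation}\label{eq:rate}
s_n^2\to1-\eee^{-c},\qquad s_n\lambda_n\sim\frac{\eee^c-1}{c}\,2\log N.
\end{equation}

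By~\eqref{eq:hazard} and~\eqref{eq:rate}, $\lambda(s_n+x/\lambda_n)\sim\lambda_n$ locally uniformly in $x$. Hence $Np(s_n+x/\lambda_n)\to\eee^{-x}$, and $H_n=\lambda_n(M-s_n)$ converges in distribution to $G$. Next, \eqref{eq:hazard} shows that $\lambda(s)\geq q\lambda_n$ for $s\geq s_n/2$ and large $n$, where $q>0$ depends only on $c$. Thus
$$
\P[H_n>x]\leq\eee^{-qx}\quad(x\geq0),\qquad
\P[H_n<-x]\leq\exp(-\eee^{qx})\quad(0\leq x\leq s_n\lambda_n/2).
$$
In particular, $\P[H_n<-s_n\lambda_n/2]\leq\exp(-N^{q/2})$ for large $n$, while always $|H_n|\leq2\lambda_n=O(N)$. It follows that $(H_n^2)$ is uniformly integrable. Therefore $\E M\sim s_n$ and $\Var M\sim\pi^2/(6\lambda_n^2)$.

There is a realization of $K$ for which~\eqref{eq:harris} holds with the outer expectation on the left taken over $U$ alone. For this polytope, $\E W_K\sim2s_n$ and
$$
\frac{\Var W_K}{(\E W_K)^2}\leq\frac{\pi^2+o(1)}{12\,(s_n\lambda_n)^2}.
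$$
Together with~\eqref{eq:rate}, this is the required bound.\hfill$\Box$

\end{document}
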